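# One-Class SVM Without a Lebesgue Density: Convergence, Integer Dimension and Rectifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vert and Vert (2006) identified the limit of Gaussian kernel machines with shrinking bandwidth and fixed regularization, for inputs that have a Lebesgue density. We ask when a limit exists if the inputs have a density with respect to $s$-dimensional Hausdorff measure in $\mathbb R^d$. On the rectifiable part of the distribution, the output converges and their formula holds. If $s$ is not an integer, the output diverges at almost every point, and the SVM can fail to be Bayes consistent. For differentiable losses, pointwise convergence is equivalent to rectifiability. For the one-class SVM, this equivalence holds in codimension one and fails in every higher integer codimension. The main tool is an extension of the density theorem of Marstrand, and of that of Preiss in codimension one, in which the measure may be reweighted at every scale.

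**Keywords:** One-class SVM, Gaussian kernel, non-vanishing regularization, rectifiability, tangent measures.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be drawn independently from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$, and consider

$$\hat f_n=\arg\min_{f\in\mathcal H_{\sigma_n}}\Big\{\frac1n\sum_{i=1}^n\phi(Y_if(X_i))+\lambda\|f\|^2_{\mathcal H_{\sigma_n}}\Big\}.\tag{1}$$

Here $\phi$ is a convex loss and $\mathcal H_\sigma$ is the reproducing kernel Hilbert space of

$$k_\sigma(x-x')=(\sqrt{2\pi}\,\sigma)^{-s}\exp\big(-|x-x'|^2/2\sigma^2\big).\tag{2}$$

The hinge loss $\phi(u)=\max(1-u,0)$ gives the support vector machine (SVM). With positive labels only, it gives the one-class SVM of Schölkopf et al. (2001).

Vert and Vert (2006) took $s=d$, kept $\lambda$ fixed and let $\sigma_n\to0$. For inputs with a bounded, compactly supported Lebesgue density, they showed that $\hat f_n$ tends to an explicit function. For the one-class SVM this function is a truncated density, a fact that Thomas et al. (2015) use to calibrate the algorithm.

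Data are often thought to lie on a set of lower dimension $s$. With vanishing regularization, learning rates are known on manifolds (Ye and Zhou, 2008) and on sets of arbitrary box-counting dimension (Hamm and Steinwart, 2021), so fractals cause no particular difficulty. The formula of Vert and Vert also makes sense for any real $s$, with Hausdorff measure in place of Lebesgue measure. We therefore ask a question that we have not found in the literature: *for which $s$-dimensional distributions does (1) have a limit when $\lambda$ is fixed?*

We show that the answer is governed by rectifiability (Theorem 2). For differentiable losses, the necessity of rectifiability reduces to the theorems of Marstrand (1964) and Preiss (1987). For the SVM it does not. Where the limit equals $1$, the dual variables may vary with $\sigma$ and compensate for irregularities of the distribution. We determine exactly the dimensions in which they can do so (Theorems 3 and 4), and draw consequences for classification and for the usual $\nu$-parametrization (Theorems 5 and 6).

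Section 2 states the results. Section 3 studies (1) under rescaling, and Section 4 derives the main theorem from Theorem 4, which is proved in Sections 5 and 6. Section 7 contains two examples for the hinge loss, and Section 8 treats fixed $\nu$.

## 2. Notations and Main Results

Balls are open, and $\mathrm{vol}_s$ is Hausdorff measure, normalized to agree with Lebesgue measure on $s$-planes when $s$ is an integer. Let $\mu$ be the law of $X$ and $\eta(x)=P(Y=1\mid X=x)$. We make three standing assumptions.

- We have $\mu=\rho\,\mathrm{vol}_s$ for a Borel function $\rho$ and some $0<s\le d$, and $\eta\neq1/2$ $\mu$-a.e. The existence of $\rho$ is equivalent (Mattila, 1995, Chapter 6) to
$$0<\limsup_{r\to0}r^{-s}\mu(B(x,r))<\infty\quad\text{for }\mu\text{-a.e. }x.\tag{3}$$
- The loss $\phi\geq0$ is convex, $L$-Lipschitz and differentiable at $0$, with $\phi'(0)<0$. The hinge and logistic losses qualify.
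- The parameter $\lambda>0$ is fixed, $\sigma_n\to0$, $\sigma_{n+1}/\sigma_n\to1$ and $n\sigma_n^s/\log n\to\infty$. An example is $\sigma_n=n^{-\gamma}$ with $0<\gamma<1/s$.

The exponent in (2) is the dimension of $\mu$. A larger exponent would amount to letting $\lambda\to0$, and a smaller one to letting $\lambda\to\infty$.

With $C_\eta(\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$, the candidate limit is

$$f_{\phi,0}(x)=\arg\min_{\alpha\in\mathbb R}\{\rho(x)C_{\eta(x)}(\alpha)+\lambda\alpha^2\}.$$

For the one-class SVM it equals $\min(\rho/2\lambda,1)$. We say that $\hat f_n$ converges *in probability* to a non-random function $g$ if $\hat f_n(X)\to g(X)$ in probability, where $X\sim\mu$ is independent of the sample. This is weaker than convergence in $L_2(\mu)$.

**Definition 1 (Rectifiable part)** *If $s$ is an integer, $\mathcal R$ denotes a countable union of Lipschitz images of $\mathbb R^s$ of largest possible $\mu$-measure. Otherwise $\mathcal R=\emptyset$.*

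The set $\mathcal R$ is unique up to $\mu$-null sets.

**Theorem 2 (Main Result)** *There are a non-random set $\mathcal C$ and a non-random function $g$ such that, almost surely and for $\mu$-a.e. $x$, the sequence $\hat f_n(x)$ tends to $g(x)$ if $x\in\mathcal C$ and has no limit otherwise. Up to $\mu$-null sets:*

1. *$\mathcal R\subset\mathcal C$, and $g=f_{\phi,0}$ on $\mathcal R$.*
2. *If $x\in\mathcal C$ and $C_{\eta(x)}$ is differentiable at $g(x)$, then $x\in\mathcal R$. In particular $\mathcal C=\mathcal R$ when $\phi$ is differentiable.*
3. *If $s\notin\{1,\dots,d-2\}$, then $\mathcal C=\mathcal R$ for every $\phi$.*

*Moreover, if $s$ is not an integer, the only possible limit of $\hat f_n$ in probability is $0$.*

Every dimension excluded in part 3 is a true exception.

**Theorem 3** *For every $s\in\{1,\dots,d-2\}$ and $\lambda>0$ there is a compactly supported $\mu$ satisfying (3), with $\mu(\mathcal R)=0$, for which the one-class SVM almost surely converges to $1$ at $\mu$-a.e. point.*

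Recall the theorems of Marstrand and Preiss (Mattila, 1995, Theorems 14.10 and 17.8). If $r^{-s}\mu(B(x,r))$ has a positive finite limit at each point of a set $E$ of positive measure, then $s$ is an integer and $\mu(E\setminus\mathcal R)=0$. Part 3 of Theorem 2 rests on the following extension.

**Theorem 4** *Let $t_j\sim2^{-j}$, let $\omega_j$ be signed measures with $|\omega_j|\le A\mu$ for a constant $A$, and put $u_j=k_{t_j}*\omega_j$. Let $E$ be a Borel set with $\mu(E)>0$, and let $g:E\to\mathbb R\setminus\{0\}$.*

1. *If $u_j\to g$ in $\mu$-measure on $E$, then $s$ is an integer.*
2. *If $s=d-1$ and $u_j\to g$ $\mu$-a.e. on $E$, then $\mu(E\setminus\mathcal R)=0$.*

The choice $\omega_j=\mu$ recovers Marstrand's theorem, and Preiss's in codimension one. Here no relation is assumed between the measures $\omega_j$ at different scales. By Theorem 3, part 2 is false for $1\le s\le d-2$, although Preiss's theorem holds there.

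The divergence can affect the classification error $R(f)$. Let $R^*$ be the Bayes risk.

**Theorem 5** *If $\mu(\mathcal R)=1$, then $R(\hat f_n)\to R^*$ almost surely. On the other hand, for every $\lambda>0$ there is a self-similar $\mu$ in the plane, of dimension $s\in(0,1)$, such that for $\eta\equiv3/4$ the SVM satisfies $\limsup R(\hat f_n)>R^*$ almost surely.*

In practice the one-class SVM is run with a fixed parameter $\nu\in(0,1)$, which requires no knowledge of $s$. This does not restore convergence.

**Theorem 6** *Suppose that $s$ is not an integer and that $\liminf_{r\to0}r^{-s}\mu(B(x,r))>0$ $\mu$-a.e. For every $\nu\in(0,1)$, the output of the one-class SVM with parameter $\nu$, divided by its offset, has no limit in probability.*

These results are qualitative. We obtain no rates, and we do not treat non-Lipschitz losses.

## 3. Some Properties of Rescaled Solutions

Write $k=k_1$ and $G(z)=e^{-|z|^2/2}$. For a measure $\omega$, put $\omega_{x,r}(E)=r^{-s}\omega(x+rE)$, so that

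$$k_\sigma*\omega\,(x+rz)=k_{\sigma/r}*\omega_{x,r}\,(z).\tag{4}$$

Throughout, $\omega_j\to\omega$ means vague convergence together with a uniform bound $|\omega_j|(B(0,r))\le Cr^p$ for $r\ge1$. We use three elementary facts.

- Any sequence with such a bound has a convergent subsequence.
- If $\omega_j\to\omega$ and $t_j\to t>0$, then $k_{t_j}*\omega_j\to k_t*\omega$ locally uniformly, with all derivatives.
- For positive measures, each point of $\operatorname{supp}\omega$ is then a limit of points of $\operatorname{supp}\omega_j$.

### 3.1 The Problem in Infinite Volume

**Definition 7** *Let $\tau^+,\tau^-$ be positive measures of polynomial growth. A function $u$ is a* solution for $\tau^\pm$ *if $u=k*\omega$, where $|\omega|\le\frac L{2\lambda}(\tau^++\tau^-)$ and, for all $h\in C_c(\mathbb R^d)$,*

$$\sum_\pm\int\big[\phi(\pm(u+h))-\phi(\pm u)\big]\,d\tau^\pm+2\lambda\int h\,d\omega\ge0.\tag{5}$$

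Let $f_\sigma$ minimize the population version of (1). The general representer theorem (Steinwart and Christmann, 2008, Theorem 5.8) gives

$$f_\sigma=k_\sigma*(a_\sigma\mu),\qquad-2\lambda a_\sigma(x)\in\partial C_{\eta(x)}(f_\sigma(x)),\qquad|a_\sigma|\le L/2\lambda.\tag{6}$$

Hence $f_\sigma(x+\sigma\,\cdot)$ is a solution for $\mu^\pm_{x,\sigma}$, where $\mu^+=\eta\mu$ and $\mu^-=(1-\eta)\mu$. The same holds for $\hat f_n$ and the empirical measures $\hat\mu^\pm$.

The next proof uses exponential weights in the manner of Combes and Thomas (1973). A related weighted estimate for Gaussian convolution appears in Firdaus et al. (2026).

**Lemma 8** *If $\tau_j^\pm\to\tau^\pm$ and $u_j$ is a solution for $\tau_j^\pm$, then there is exactly one solution $u$ for $\tau^\pm$, and $u_j\to u$ locally uniformly.*

**Proof** Along any subsequence on which the corresponding measures $\omega_j$ converge, the conditions of Definition 7 pass to the limit. It remains to prove uniqueness.

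Let $u=k*\omega$ and $u'=k*\omega'$ be solutions, and put $\zeta=\omega-\omega'$. Take $\chi\in C_c$ with $0\le\chi\le1$. Apply (5) to $u$ with $h=\chi(u'-u)$ and to $u'$ with $-h$, and add. By convexity the loss terms have a nonpositive sum, so

$$\int\chi\,(k*\zeta)\,d\zeta\le0.$$

By dominated convergence this extends to $\chi=1/\psi$, where $0<\gamma<1$ and

$$\psi(z)=\prod_i\cosh(\gamma z_i)=2^{-d}\sum_{\xi\in\{\pm\gamma\}^d}e^{\xi\cdot z}.$$

Put $\zeta_\xi=e^{\xi\cdot z/2}\psi^{-1}\zeta$. The multiplier is at most $2^de^{-\gamma|z|/2}$, so $\zeta_\xi$ has total variation $O(\gamma^{-p})$. Symmetrizing the double integral gives

$$\sum_\xi\iint\cosh\big(\xi\cdot(x-y)/2\big)\,G(x-y)\,d\zeta_\xi(x)\,d\zeta_\xi(y)\le0.$$

In terms of Fourier transforms, this says $\sum_\xi\int\cos(\xi\cdot v/2)\,G(v)\,|\hat\zeta_\xi(v)|^2dv\le0$. The cosine is at least $1/2$ for $|v|\le2/(\gamma\sqrt d)$. Therefore

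$$\sum_\xi\int G\,|\hat\zeta_\xi|^2\le C\gamma^{-2p}\int_{|v|>2/(\gamma\sqrt d)}G\ \longrightarrow0\qquad(\gamma\to0).$$

By the Cauchy–Schwarz inequality, $k*\zeta_\xi\to0$. Since also $k*\zeta_\xi\to k*\zeta$ pointwise, $u=u'$. ■

### 3.2 The Sample Error

**Lemma 9** *Let $x$ satisfy (3). Almost surely, $\hat f_{n_i}(x)-f_{r_i}(x)\to0$ for all sequences with $n_i\to\infty$ and $r_i\sim\sigma_{n_i}$.*

**Proof** We have $\mu(B(x,r))\le Cr^s$ for all $r>0$. Let $h$ belong to $C_c$ or equal $(1+|z|)^{-s-1}$. Then $h((X-x)/\sigma_n)$ is bounded and has second moment $O(\sigma_n^s)$. By Bernstein's inequality, for each $\epsilon>0$,

$$\Pr\Big(\Big|\int h\,d(\hat\mu^\pm_{x,\sigma_n}-\mu^\pm_{x,\sigma_n})\Big|>\epsilon\Big)\le2e^{-cn\sigma_n^s}$$

for some $c>0$, and this is summable. So, almost surely, these integrals tend to $0$ for a countable dense family in $C_c$ and for $(1+|z|)^{-s-1}$. The last function supplies a uniform growth bound.

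Along any subsequence on which $\mu^\pm_{x,r_i}$ converge, the measures $\hat\mu^\pm_{x,\sigma_{n_i}}$ therefore have the same limits. Lemma 8 concludes the proof. ■

## 4. Proof of Theorem 2

Let $\mathcal C$ be the set where $f_{\sigma_n}(x)$ converges, and let $g$ be the limit. The first assertion follows from Lemma 9 and Fubini's theorem.

*Part 1.* At $\mu$-a.e. $x\in\mathcal R$ there is an $s$-plane $V$ such that $(\mu|_{\mathcal R})_{x,r}\to\rho(x)\mathrm{vol}_s|_V$ as $r\to0$ (Ambrosio et al., 2000, Theorem 2.83). By the differentiation theorem for $\mu$, the measures $\mu^+_{x,r}$ and $\mu^-_{x,r}$ tend to $\eta(x)$ and $1-\eta(x)$ times this limit.

Let $\alpha=f_{\phi,0}(x)$ and $\omega=\alpha\,\mathrm{vol}_s|_V$. Then $k*\omega=\alpha$ on $V$ and $-2\lambda\alpha\in\rho(x)\partial C_{\eta(x)}(\alpha)$. So $k*\omega$ is a solution for the limit measures, and Lemma 8 gives $f_\sigma(x)\to\alpha$.

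*Part 2.* By the theorems of Lusin and Egorov, it suffices to consider a compact subset $F$ of the set in question on which $\eta$ and $g$ are continuous and the convergence is uniform. Let $x$ be a $\mu$-density point of $F$ satisfying (3), and put $a=-C'_{\eta(x)}(g(x))/2\lambda$.

Limits of subgradients are subgradients, so (6) shows that $a_{\sigma_n}(y)\to a$ as $n\to\infty$ and $y\to x$ within $F$. By (3), the complement of $F$ and the points far from $x$ contribute negligibly to $f_{\sigma_n}(x)$. Hence

$$a\;k_{\sigma_n}*\mu(x)\to g(x).$$

If $g(x)=0$, then $a=(1-2\eta(x))\phi'(0)/2\lambda\ne0$. If $g(x)\neq0$, then $a\ne0$ by the display. Since $\sigma^sk_\sigma*\mu(x)$ is monotone in $\sigma$ and $\sigma_{n+1}/\sigma_n\to1$, we obtain $k_\sigma*\mu(x)\to g(x)/a$ as $\sigma\to0$. Karamata's Tauberian theorem (Feller, 1971, Section XIII.5) yields

$$r^{-s}\mu(B(x,r))\to\frac{\pi^{s/2}}{\Gamma(1+s/2)}\,\frac{g(x)}a .$$

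This limit is positive by (3). The theorems of Marstrand and Preiss now give $\mu(F\setminus\mathcal R)=0$. As $C_\eta$ is differentiable at $0$, we have also shown that $g\neq0$ a.e. on $\mathcal C$.

*Part 3 and the last assertion.* For $s=d$ we can take $\mathcal R=\mathbb R^d$. Otherwise choose $n_j$ with $\sigma_{n_j}\sim2^{-j}$. By (6), Theorem 4 applies to $u_j=f_{\sigma_{n_j}}$, and $E=\mathcal C$ gives part 3. Finally, by Lemma 9, a limit of $\hat f_n$ in probability is a limit of $u_j$ in measure. It must vanish if $s$ is not an integer. ■

## 5. Proof of Theorem 4 (integer dimension)

### 5.1 Balanced Measures

**Definition 10** *Fix $M\ge1$. A positive measure $\tau$ whose support $S$ contains $0$ is* balanced *if:*

1. *$\tau(B(z,r))\le Mr^s$ for all $z\in\mathbb R^d$ and $r>0$;*
2. *for every $r>0$ there are $t\in[r,2r]$ and a signed measure $\omega$ with $|\omega|\le M\tau$ and $k_t*\omega=1$ on $S$.*

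For $z\in S$ and $N$ large in terms of $M$ and $d$, these conditions give $1\le Mt^{-s}\tau(B(z,Nt))+\frac12$. Thus

$$\tau(B(z,r))\ge cr^s\qquad(z\in S,\ r>0),\tag{7}$$

with $c=c(M,d)>0$. It follows that the balanced measures form a compact family. This family is also *invariant*: with $\tau$, it contains $\tau_{z,r}$ for all $z\in S$ and $r>0$.

**Lemma 11** *Let $U$ be a linear subspace.*

1. *If $\omega$ has polynomial growth and is supported in $U$, and $k_t*\omega=1$ on $U$, then $\operatorname{supp}\omega=U$ and $k_t*\omega(z)=\exp(-\mathrm{dist}(z,U)^2/2t^2)$.*
2. *If $\dim U=s$, a balanced measure supported in $U$ has support equal to $U$.*

**Proof** Gaussian convolution is injective on tempered distributions on $U$. So in part 1, $\omega$ is a nonzero multiple of Lebesgue measure on $U$, and the formula follows. In part 2, the growth condition forces $S$ to have positive Lebesgue measure in $U$. The analytic function $k_t*\omega$ then equals $1$ on all of $U$, and part 1 applies. ■

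The next lemma adapts the proof of Marstrand's theorem by analyticity due to Kirchheim and Preiss (2002).

**Lemma 12** *If $\mathcal T$ is a nonempty closed invariant family of balanced measures, then $s$ is an integer, and $\mathcal T$ contains $\theta\,\mathrm{vol}_s|_V$ for some $\theta>0$ and some $s$-plane $V$.*

**Proof** Choose $\tau\in\mathcal T$ whose support $S$ spans a subspace $V$ of minimal dimension $m$. With $t,\omega$ as in Definition 10, let $w$ be the restriction of $k_t*\omega-1$ to $V$.

Suppose that $w\not\equiv0$. By analyticity, some partial derivative of $w$ does not vanish identically on $S$. Considering one of least order, we find a smooth function on $V$ that vanishes on $S$ and has nonzero gradient at some $z\in S$. Any limit of $\tau_{z,r}$ as $r\to0$ is then supported in a proper subspace of $V$, contrary to minimality.

So $w\equiv0$, and $S=V$ by Lemma 11. Cover the unit ball of $V$ by about $r^{-m}$ balls of radius $r$ with bounded overlap. Each has mass comparable to $r^s$, so $m=s$. The measure $\tau$ then has a bounded density on $V$, and rescaling at a Lebesgue point gives the required element of $\mathcal T$. ■

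### 5.2 Extraction of a Balanced Measure

Choose a compact $F\subset E$ with $\mu(F)>0$ on which $g$ is continuous and

$$\mu(B(x,r))\le M_0r^s\qquad(x\in F,\ r>0).\tag{8}$$

Then $\mu|_F$ gives mass at most $M_0(2r)^s$ to every ball of radius $r$. Let $e_j=1_F\min(1,|u_j-g|)$. For $l\in\mathbb Z$ and $N\in\mathbb N$, Fubini's theorem gives

$$\int_F\Big[2^{js}\int_{B(x,N2^{-j})}e_{j+l}\,d\mu\Big]d\mu(x)\le M_0(2N)^s\int e_{j+l}\,d\mu\to0 .$$

Along a diagonal subsequence, for a.e. $x\in F$, we have $u_j(x)\to g(x)$ and the bracket tends to $0$ for all $l$ and $N$. Fix such an $x$ that is also a density point of $F$. Along a further subsequence,

$$\mu_{x,2^{-j}}\to\tau,\qquad(\mu|_F)_{x,2^{-j}}\to\tau,\qquad(\omega_{j+l})_{x,2^{-j}}\to\omega^l\quad(l\in\mathbb Z),$$

with $|\omega^l|\le A\tau$. By (4), $u_{j+l}(x+2^{-j}\,\cdot)\to k_{2^{-l}}*\omega^l$ locally uniformly. Because the brackets vanish and $g$ is continuous on $F$, this limit equals $g(x)$ on $\operatorname{supp}\tau$. Also $\tau\ne0$, since $k*\omega^0(0)=g(x)\neq0$.

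The measures $\omega^l/g(x)$ show that a translate of $\tau$ is balanced for some $M$. Lemma 12, applied to the family of all balanced measures, proves part 1. ■

## 6. Proof of Theorem 4 (codimension one)

Let $s=d-1$, and suppose that $\mu(E\setminus\mathcal R)>0$. In Preiss's setting, a tangent measure that is flat at infinity is flat. That fails here, since two parallel hyperplanes carry a balanced measure. We show instead that any departure from flatness doubles the number of sheets, and that there is not enough mass for this to happen everywhere.

### 6.1 Tangent Measures and a Maximal Function

Choose a compact $F\subset E\setminus\mathcal R$ with $\mu(F)>0$ on which (8) holds, $g$ is continuous and $u_j\to g$ uniformly. The argument for (7) gives

$$\mu(B(x,r))\ge cr^s\qquad(x\in F,\ r\le r_0).\tag{9}$$

Thus $\mathrm{vol}_s|_F\le C\mu|_F$ (Mattila, 1995, Theorem 6.9). So $F$ has finite $\mathrm{vol}_s$-measure and meets every Lipschitz image of $\mathbb R^s$ in a null set. For such sets, the Besicovitch–Federer theorem (Mattila, 1995, Theorem 18.1) states that

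$$\mathrm{vol}_s(\pi_eF)=0\quad\text{for almost every unit vector }e,\tag{10}$$

where $\pi_e$ is the orthogonal projection onto $e^\perp$.

Let $\mathcal T$ consist of all limits of $\mu_{x_i,r_i}$ with $x_i\in F$, $r_i\to0$ and $(\mu|_{F^c})_{x_i,r_i}\to0$. It is nonempty because $F$ has density points, and closed by a diagonal argument. Each point in the support of such a limit is a limit of points of $(F-x_i)/r_i$, so $\mathcal T$ is invariant.

The elements of $\mathcal T$ are balanced, with a common $M$. Indeed, (9) puts $0$ in the support and (8) gives the growth condition. Given $r$, choose $j_i$ with $2^{-j_i}/r_i\in[r,2r]$. By (4) and uniform convergence on $F$, any limit of $(\omega_{j_i})_{x_i,r_i}/g(x_i)$ satisfies the second condition of Definition 10.

By Lemma 12 and compactness, there is a smallest $\theta_*>0$ such that $\theta_*\mathrm{vol}_s|_V\in\mathcal T$ for some hyperplane $V$.

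**Lemma 13** *Let $\tau\in\mathcal T$ have support $S$. Let $O$ be open, and let $\Sigma\subset O$ be a smooth embedded hypersurface containing $S\cap O$. Then $S\cap O$ is a union of connected components of $\Sigma$, and $\tau\ge\theta_*\mathrm{vol}_s$ on it.*

**Proof** The set $S\cap O$ is closed in $\Sigma$. If it is not open, there are $w_i\in\Sigma\setminus S$ tending to some $z\in S\cap O$. Let $z_i\in S$ be nearest to $w_i$. Any limit of $\tau_{z_i,|w_i-z_i|}$ is supported in the tangent hyperplane at $z$, and vanishes on a ball centred on that hyperplane. This contradicts Lemma 11.

By the growth condition, $\tau$ has a bounded density $\theta$ on $S\cap O$. Rescaling at a Lebesgue point $z$ shows that $\theta(z)\ge\theta_*$. ■

Let $\Phi(v)=\int_0^1(2\pi t)^{-s/2}e^{-|v|^2/2t}dt$, and define

$$\mathcal M(\tau,e,y)=\sup_{r>0}\int r^{-s}\,\Phi\big(\pi_e(z-y)/r\big)\,d\tau(z).$$

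This depends on $y$ only through the line $y+\mathbb Re$. It has the following properties.

- It is lower semicontinuous in $(\tau,e,y)$, and $\mathcal M(\tau_{x,r},e,(y-x)/r)=\mathcal M(\tau,e,y)$.
- If $\tau=\theta\,\mathrm{vol}_s|_W$ for an affine hyperplane $W$ with unit normal $\mathbf n$, the integral equals $\theta/|\mathbf n\cdot e|$ for every $r$. This is at least $\theta$, and is infinite if $e$ is parallel to $W$.
- For finite $\tau$ and $\theta>0$,
$$\mathrm{vol}_s\{y\in e^\perp:\mathcal M(\tau,e,y)>\theta\}\le\tau(\mathbb R^d)/\theta.\tag{11}$$

Inequality (11) is Hopf's maximal ergodic inequality for time averages of the heat semigroup on $e^\perp$, as used by Stein and Strömberg (1983). It passes from integrable functions to measures by lower semicontinuity and Fatou's lemma. We need the fact that its constant is $1$.

### 6.2 The Doubling Lemma

We measure flatness by $\beta(\tau)=\min_{|\mathbf n|=1}\int(\mathbf n\cdot z)^2G(z)\,d\tau(z)$. This functional is continuous, and vanishes exactly when $\tau$ is supported in a linear hyperplane.

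**Lemma 14** *There is $\delta>0$ with the following property. If $\tau\in\mathcal T$, its support is not a hyperplane, and $\beta(\tau_{0,r})\le\delta$ for all $r>1$, then $\mathcal M(\tau,e,y)>\frac32\theta_*$ for all $e$ and $y$.*

**Proof** *Step 1: a quadric.* This step follows an idea of Kowalski and Preiss (1987). Let $\tau\in\mathcal T$ have a support $S$ that is not a hyperplane. By Lemma 11, $S$ spans $\mathbb R^d$.

Take scales $r_i\to\infty$ and measures $\omega^{(i)}$ as in Definition 10, with $k_{r_i}*\omega^{(i)}=1$ on $S$. Along a subsequence, $\tau_{0,r_i}\to\tau^\infty\in\mathcal T$ and $\omega^{(i)}_{0,r_i}\to\omega^\infty$. The functions $v_i=k*\omega^{(i)}_{0,r_i}$ tend to $v=k*\omega^\infty$, which equals $1$ on $K=\operatorname{supp}\tau^\infty$. Put $Q(z)=-z^\top\nabla^2v(0)z$. For $z\in S$,

$$0=2r_i^2\big(v_i(z/r_i)-v_i(0)\big)=2r_i\nabla v_i(0)\cdot z-Q(z)+o(1).$$

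As $S$ spans $\mathbb R^d$, the vectors $2r_i\nabla v_i(0)$ have a limit $b$. Using also the lower semicontinuity of $\mathcal M$, we obtain

$$S\subset\{Q(z)=b\cdot z\},\qquad K\subset\{Q=0\},\qquad\mathcal M(\tau,e,y)\ge\mathcal M(\tau^\infty,e,0).\tag{12}$$

*Step 2: normalization.* Suppose that $(\tau_l,e_l,y_l)$ violates the lemma for $\delta=1/l$, and index the objects of Step 1 by $l$. Along a subsequence, $e_l$ and $\omega_l^\infty$ converge, and $\tau_l^\infty\to\bar\tau$ with $\beta(\bar\tau)=0$. By Lemma 11, the support of $\bar\tau$ is a hyperplane $W=\mathbf n^\perp$, and $v_l\to e^{-(\mathbf n\cdot z)^2/2}$. Thus $Q_l\to(\mathbf n\cdot z)^2$. In orthonormal coordinates $(z',z_d)$ that depend on $l$ and converge,

$$Q_l(z)=\kappa_l\big(z_d^2-q_l(z')\big),\qquad\kappa_l\to1,\quad q_l\to0,$$

where $q_l$ is a quadratic form. In Steps 3 and 4 we fix a large $l$ and drop the index.

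*Step 3: $q\ne0$.* Suppose that $q=0$. Then $K=\{z_d=0\}$ by (12) and Lemma 11. On $S$, the function $b'\cdot z'=\kappa z_d^2-b_dz_d$ is bounded below. It is therefore nonnegative on $K$, which forces $b'=0$.

So $S$ lies in the union of $\{z_d=0\}$ and $\{z_d=b_d/\kappa\}$. Since $S$ contains $0$ and spans $\mathbb R^d$, these hyperplanes are distinct and $S$ meets both. By Lemma 13, $\tau\ge\theta_*\mathrm{vol}_s$ on both. Then $\mathcal M(\tau,e,y)\ge2\theta_*$, a contradiction.

*Step 4: $K=\{Q=0\}$.* Let $Z=\{Q=0\}$, and let $Z_0$ be the kernel of $Q$. By Step 3, $\dim Z_0\le d-2$, so $\tau^\infty(Z_0)=0$. By Lemma 13, $K$ is the closure of a nonempty union of components of $Z\setminus Z_0$. In particular $K$ contains $Z_0$ and is stable under positive dilations.

With $m=(2\pi)^{-s/2}G\,\omega^\infty$, the identity $v=1$ on $K$ becomes

$$\int e^{t\,z\cdot w}\,dm(w)=e^{t^2|z|^2/2}\qquad(z\in K,\ t\ge0).$$

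Hence $\int(z\cdot w)^j\,dm(w)=0$ for odd $j$. Integrating in $z$ against $m$ gives $\|\int w^{\otimes j}dm\|^2=0$. The Laplace transform of $m$ is thus even. So $m$ is symmetric, and $\omega^\infty$ is supported in $K\cap(-K)$.

The set $K\cap(-K)$ cannot be a linear subspace $U$. If it were, Lemma 11 would give $v=e^{-\mathrm{dist}(\cdot,U)^2/2}$. Then $K=U$ would be a hyperplane and $Q$ would have rank one, contrary to Step 3.

If $Q$ has signature $(p,p')$, then $Z\setminus Z_0$ is homeomorphic to $\mathbb S^{p-1}\times\mathbb S^{p'-1}\times(0,\infty)\times Z_0$. It is therefore connected, or has two opposite components, or consists of four half-hyperplanes. In each case, omitting a component would make $K\cap(-K)$ equal to $Z_0$ or to a hyperplane. So $K=Z$.

*Step 5: two sheets.* We now know that $K_l$ is the union of the graphs $z_d=\pm\sqrt{q_l(z')}$ over $\{q_l\ge0\}$. Along a subsequence, $q_l/\|q_l\|\to\bar q\neq0$. Every point of $W$ is a limit of points of $K_l$, so $\bar q\ge0$, and hence $\bar q>0$ almost everywhere.

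Over any compact subset of $\{\bar q>0\}$, the two graphs are eventually disjoint and tend uniformly to $W$. By Lemma 13, $\bar\tau\ge2\theta_*\mathrm{vol}_s|_W$. Now (12) and lower semicontinuity give $\liminf_l\mathcal M(\tau_l,e_l,y_l)\ge2\theta_*$, a contradiction. ■

### 6.3 The Projection Argument

As in the proof of the Marstrand–Mattila criterion (Mattila, 1995, Chapter 16), we examine a cylinder that touches $F$.

Take $x_j\in F$ and $r_j\to0$ as in the definition of $\mathcal T$, with $\mu_j:=\mu_{x_j,r_j}\to\theta_*\mathrm{vol}_s|_V$. Put $F_j=(F-x_j)/r_j$ and $B=B(0,1)$. Choose positive $\epsilon_j\to0$ with $\mu_j(B\setminus F_j)\le\epsilon_j^2$.

Let $\mathbf n$ be a unit normal to $V$. Fix $\gamma<1$ and a direction $e$ satisfying (10) such that $\gamma^s|\mathbf n\cdot e|>2/3$. Then $\pi_e(V\cap\gamma B)$ has measure larger than $\frac23\mathrm{vol}_s(V\cap B)$, while $\mu_j(B)\to\theta_*\mathrm{vol}_s(V\cap B)$. By (10) and (11), for large $j$ there is $y_j\in V\cap\gamma B$ such that the line $D_j=y_j+\mathbb Re$ misses $F_j$ and

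$$\mathcal M(\mu_j|_B,e,y_j)\le\tfrac32\theta_*,\qquad\mathcal M(\mu_j|_{B\setminus F_j},e,y_j)\le\epsilon_j.\tag{13}$$

We may assume that $y_j\to y_\infty\in V\cap B$. Let $z_j\in F_j\cap\bar B$ be nearest to $D_j$, at distance $h_j>0$. Since $y_\infty$ is a limit of points of $F_j$, we have $h_j\to0$. By (9), every limit point of $z_j$ lies in $V$. Hence $z_j\to y_\infty$.

Let $\ell_j$ be the largest $\ell\in[h_j,1]$ with $\beta((\mu_j)_{z_j,\ell})\ge\delta$, and put $\ell_j=h_j$ if there is none. Since $\mu_j$ has a flat limit, $\ell_j\to0$. Along a subsequence, $(\mu_j)_{z_j,\ell_j}\to\tau$ and the lines $(D_j-z_j)/\ell_j$ tend to a line $y+\mathbb Re$. Restricting $\mu_j$ to $B$ does not change this limit.

By the second bound in (13), any limit of the rescaled measures $\mu_j|_{B\setminus F_j}$ has zero maximal function, and so vanishes. Thus $\tau\in\mathcal T$. The first bound gives

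$$\mathcal M(\tau,e,y)\le\tfrac32\theta_*.\tag{14}$$

By the choice of $\ell_j$, $\beta(\tau_{0,r})\le\delta$ for all $r>1$. Lemma 14 therefore shows that $\operatorname{supp}\tau$ is a hyperplane $W$. Then $\beta(\tau)=0$, so $\ell_j=h_j$ for large $j$.

Consequently $\tau$ vanishes on the open unit cylinder around $y+\mathbb Re$, and $e$ is parallel to $W$. As $\tau\ge\theta_*\mathrm{vol}_s|_W$ by Lemma 13, we get $\mathcal M(\tau,e,y)=\infty$. This contradicts (14) and completes the proof of Theorem 4. ■

## 7. The Case of SVM

Dilating $\mu$ by a factor $c$ multiplies its rescaled measures by $c^{-s}$, and solutions depend only on $\tau^\pm/\lambda$. In both examples it is therefore enough to treat one value of $\lambda$.

### 7.1 Proof of Theorem 3

First let $s=1$ and $d=3$. The construction resembles Antoine's necklace, with unlinked rings.

Put $\ell_0=1$ and $\ell_j=\ell_{j-1}/(100j)$. Generation $0$ is a circle of length $1$. To obtain generation $j$, cut each circle of generation $j-1$ into arcs of length $\ell_j$. Replace each arc by a circle of the same length, centred at the midpoint of the arc and lying in the normal plane there.

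By induction, distinct circles of generation $j$ are at least $\ell_j/2$ apart. Let $\mu_j$ be arc length on generation $j$. Step $j$ moves mass by at most $(\frac12+\frac1{2\pi})\ell_j$. So the $\mu_j$ have a limit $\mu$, obtained from $\mu_j$ by moving mass at most $\ell_{j+1}$.

Let $x\in\operatorname{supp}\mu$ and let $r\to0$ along a sequence. Choose $j$ with $\sqrt{\ell_j\ell_{j+1}}\le r<\sqrt{\ell_{j-1}\ell_j}$, so that $\ell_{j+1}/r\to0$ and $\ell_{j-1}/r\to\infty$. Along a subsequence, $\ell_j/r\to t\in[0,\infty]$ and $\mu_{x,r}$ has a limit $\tau$, as follows.

- If $t=\infty$, only one circle of generation $j$ remains visible, and $\tau$ is length on a line.
- If $t=0$, the same holds with generation $j-1$.
- Otherwise, only the circles coming from one parent remain visible, and that parent straightens out. Then $\tau$ is length on a congruent copy of $t(\mathbb Z\times\Gamma)$, where $\Gamma\subset\mathbb R^2$ is a circle of length $1$.

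The masses $\tau(B(0,1))$ are bounded above and below uniformly in $t$, so (3) holds. The third case occurs at every $x$, with $r=\ell_j$. Since rescalings have flat limits at almost every point of $\mathcal R$, we get $\mu(\mathcal R)=0$.

In all three cases, the isometries preserving $\tau$ act transitively on its support, which contains $0$. So $k*\tau$ equals a constant $\vartheta$ on the support, and $\vartheta\ge c_0>0$ uniformly. If $2\lambda\le c_0$, then $-2\lambda/\vartheta\in[-1,0]=\partial\phi(1)$. Hence $k*\tau/\vartheta$ is the solution for $\tau^+=\tau$, $\tau^-=0$. Lemmas 8 and 9 give $\hat f_n(x)\to1$.

For general $s$, take the product of $\mu$ with the uniform measure on $[0,1]^{s-1}$, inside $\mathbb R^{s+2}\subset\mathbb R^d$. At almost every point, the limits are the products of the measures $\tau$ above with Lebesgue measure on $\mathbb R^{s-1}$. The same argument applies. ■

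### 7.2 Proof of Theorem 5

The derivative at $0$ of $\rho C_\eta(\alpha)+\lambda\alpha^2$ is $\rho(2\eta-1)\phi'(0)$. So $f_{\phi,0}$ is nonzero and has the sign of $2\eta-1$, $\mu$-a.e. The first assertion follows from Theorem 2 and dominated convergence.

For the second, we consider solutions for $\tau^+=\frac34\tau$, $\tau^-=\frac14\tau$, with $G$ in place of $k$. Lemma 8 is unchanged. A solution for $k$ and $\tau$ is a solution for $G$ and $(2\pi)^{-s/2}\tau$.

Let $p_1=(a,0)$, $p_2=(-a,0)$ and $p_3=(0,b)$, where $q:=e^{-a^2/2}=0.9$. Let $u_0=\sum_{i\le3}c_iG(\cdot-p_i)$ equal $1$ at these three points. For $b=0$,

$$c_3=1-\frac{2q}{(1-q)(1+q)^2}<0.$$

Fix a small $b>0$ for which $c_3$ is still negative. Then $u_0(p_4)<0$ at $p_4=(0,y)$ for large $y$, because the term of $p_3$ dominates there. Since $\partial C_{3/4}(1)=[-\frac12,\frac14]$, we can fix $\lambda$ so small that $u_0$ is the solution for the uniform probability on $\{p_1,p_2,p_3\}$.

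Replace $p_1,p_2,p_3$ by three large, tight clusters of equal size, and add the single point $p_4$. By Lemma 8 we obtain a set $\Pi$ of $N$ points whose uniform probability has a solution that is negative at $p_4$.

Let $\mu$ be the law of $\sum_{i\ge0}\epsilon^i\xi_i$, with $\xi_i$ independent and uniform on $\Pi$. For small $\epsilon$ it satisfies (3) with $s=\log N/\log(1/\epsilon)<1$. For $x=\sum_{i<j}\epsilon^i\xi_i$, the measure $\mu_{x,\epsilon^j}$ is $\mu$ plus translates of $\mu$. Fewer than $N^i$ of these translates first differ from $x$ at digit $j-i$, and they lie at distance at least $c\,\epsilon^{-i}$.

Thus, as $\epsilon\to0$, the measures $(2\pi)^{-s/2}\mu_{x,\epsilon^j}$ tend to the uniform probability on $\Pi$, uniformly in $j$ and $x$. By Lemma 8, for a small fixed $\epsilon$ there is $c'>0$ such that $f_{\epsilon^j}\le-c'$ on the set $\{\xi_j=p_4\}$, for every $j$. This set has mass $1/N$. Taking $\sigma_{n_j}\sim\epsilon^j$ in Lemma 9 gives $\limsup R(\hat f_n)\ge R^*+1/(2N)$. ■

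## 8. The One-Class SVM with Fixed $\nu$

We prove Theorem 6. By the optimality conditions in Schölkopf et al. (2001), the output divided by its offset is $\hat f_n=k_{\sigma_n}*\hat\omega$, where

$$\hat\omega=\frac1{2\hat\lambda n}\sum_ia_i\delta_{X_i},\qquad0\le a_i\le1,\qquad\sum_ia_i=\nu n,$$

for a data-dependent $\hat\lambda>0$. Moreover $\hat f_n(X_i)\le1$ if $a_i>0$, and $\hat f_n(X_i)\ge1$ if $a_i<1$.

A cube of side $\sigma_n$ with positive $\hat\omega$-mass contains a point where $\hat f_n\le1$, so its mass is at most $C\sigma_n^s$. Hence $0\le\hat f_n\le C$ and $|\nabla\hat f_n|\le C/\sigma_n$, with $C$ depending only on $d$. Fix a grid of side $c\sigma_n$, with $c\le1$ so small that $\hat f_n$ oscillates by at most $1/2$ on each cube.

Let $\epsilon=\frac14\min(\nu,1-\nu)$. Choose $F$ with $\mu(F)>1-\epsilon$ on which a bound of the form (9) holds. Then $F$ meets $O(\sigma_n^{-s})$ cubes of the grid. With probability tending to $1$, the empirical measure satisfies $\hat\mu(F^c)\le2\epsilon$. On this event $\Omega_n$,

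$$\frac{\nu}{4\hat\lambda}\le\hat\omega(F)\le C',$$

so $\hat\omega\le A\hat\mu$ for a constant $A$.

Suppose that $\hat f_n\to g$ in probability. The measures $\omega_n=\mathbb E[1_{\Omega_n}\hat\omega]$ satisfy $0\le\omega_n\le A\mu$. Since $\hat f_n$ is bounded, $k_{\sigma_n}*\omega_n\to g$ in $L_1(\mu)$. Theorem 4, applied along a subsequence with $\sigma_{n_j}\sim2^{-j}$, gives $g=0$.

However, at least $(1-\nu)n$ sample points satisfy $\hat f_n\ge1$. On $\Omega_n$, the cubes that meet $F$ and on which $\hat f_n\ge1/2$ therefore have total empirical mass at least $(1-\nu)/2$. Summing over all cubes $D$ that meet $F$, the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_D|\hat\mu(D)-\mu(D)|=O\big((n\sigma_n^s)^{-1/2}\big)\to0 .$$

So $\mu(\hat f_n\ge1/2)\ge(1-\nu)/3$ with probability tending to $1$. This contradicts $g=0$. ■
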